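\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\setlist[enumerate]{label=\textup{(\roman*)}}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ent}{\mathsf{H}}
\newcommand{\MI}{\mathsf{I}}
\newcommand{\KL}{\mathsf{D}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\conv}{\operatorname{conv}}
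\newcommand{\dimH}{\dim_{\mathrm H}}

\begin{document}

\title{\bfseries The failure set of strong stationarity in multiobjective DC-type optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A weak Pareto solution of a multiobjective difference-of-convex (DC) problem need not be strongly stationary, because the multiplier may depend on the chosen subgradients of the subtracted functions. We study how large the set of objective values at which this happens can be, without perturbing the data or assuming them to be semialgebraic. For constrained DC-type problems with $m$ objectives, this set has zero $(m-1)$-dimensional measure. It is countable if $m=2$, and can have Hausdorff dimension $m-1$ if $m\geq 3$. For DC problems with convex constraints, we show that its largest possible dimension equals a combinatorial exponent $\alpha_{m-1}$ satisfying $d-1/d\leq\alpha_d\leq d-10^{-5}/d^2$. With three or more objectives, the optimal bound is therefore not an integer. Outside a set of this dimension, one multiplier serves for first- and second-order conditions simultaneously. The main tool is a new differentiability theorem, proved by an entropy argument: a Lipschitz function on $\R^d$ has an intermediate derivative outside a set of dimension at most $\alpha_d$, and this bound is best possible.
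\end{abstract}

\noindent{\bfseries Keywords:} DC programming, Hausdorff dimension, intermediate derivative, multiobjective optimization, optimality conditions, strong stationarity.

\noindent{\bfseries Mathematics Subject Classification (MSC 2020):} 90C26, 90C29, 90C46, 26B05, 28A78.

\section{Introduction}

Multiplier rules connect the solutions of a multiobjective problem with the methods that compute them. For differentiable objectives, a weak Pareto solution makes some weighted sum of the objectives stationary. For nonsmooth objectives, the weights may depend on a further choice, such as a subgradient or a direction, and one would like a single weight vector that serves all choices. The same difficulty arises for second-order conditions in smooth optimization, where the multiplier generally depends on the critical direction; see \cite{Anitescu,BenTal}.

In difference-of-convex (DC) programming, the rule with a single weight vector is called \emph{strong stationarity}. With one objective, it amounts to directional stationarity, is necessary for local optimality, and is the target of many algorithms; see, e.g., \cite{FengYuan,LeThi,Pang}. Ji, Goh, and de Souza \cite{Ji} stated that it remains necessary with several objectives. Tuyen, Dao, and Nghi \cite[Example~3.7]{TDN} disproved this with two piecewise linear objectives. Working in a larger class of constrained DC-type problems, they recovered the rule at points that locally minimize a weighted sum \cite[Theorem~3.8]{TDN}. That assumption can fail throughout a nonconvex part of the Pareto front. It thus remained unclear whether the failure of strong stationarity is rare or typical.

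Questions of this kind are usually answered by Sard's theorem. This requires semialgebraic data \cite{DIL}, or a degree of smoothness that grows with the number of variables \cite{Spingarn}, and DC functions need have neither property. Another classical approach uses the almost everywhere differentiability of a value function \cite{Clarke}. It gives exceptional sets of measure zero, but no smaller bound on their dimension.

In this paper, we answer the question for the whole problem class of \cite{TDN}. Call an objective vector an \emph{exceptional value} if it is attained at a local weak Pareto solution that is not strongly stationary. For $m$ objectives, the Pareto front has dimension at most $m-1$. Our results on the set of exceptional values are as follows.
\begin{center}
\begin{tabular}{ll}
\hline
Problem class & Set of exceptional values\\
\hline
DC-type, $m=2$ & countable\\
DC-type, $m\geq 3$ & zero $(m-1)$-dimensional measure; largest dimension $m-1$\\
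DC with convex constraints & largest dimension $\alpha_{m-1}$\\
\hline
\end{tabular}
\end{center}
Here $\alpha_d$ is the growth exponent of a finite extremal problem, and we prove that
\begin{align}\label{eq:alpha}
d-\frac1d\leq \alpha_d\leq d-\frac{10^{-5}}{d^2}.
\end{align}
The example in \cite{TDN} suggests that the rule fails only along creases of the front, of dimension $m-2$. By \eqref{eq:alpha}, this is false for every $m\geq 3$. With three DC objectives, for instance, the exceptional values can have dimension at least $3/2$. Nevertheless, for DC problems they always have positive codimension in the front, by an amount independent of the number of variables and of the data. We do not determine the numerical value of $\alpha_d$ for $d\geq 2$.

The measure-zero statement follows the classical value function approach. The dimension bound rests on a new result about the intermediate derivatives of Fabian and Preiss \cite{FabianPreiss}. On the line, these exist outside a countable set by a theorem of Young \cite{Young}. In higher dimensions, Zaj\'{\i}\v{c}ek \cite{Zajicek} showed that they exist outside a $\sigma$-porous set, and such sets can have full dimension. We prove that the optimal dimension bound on $\R^d$ is $\alpha_d$. To our knowledge, no bound below $d$ was known for $d\geq 2$. The extremal problem defining $\alpha_d$ resembles the problem of $2$-increasing sequences, for which Gowers and Long \cite{GowersLong} obtained a power saving. Like them, we compare an extremal object with its own pieces. We do so through entropy and Gaussian smoothing, which are familiar from the theory of Brascamp--Lieb inequalities \cite{Carlen}.

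Section~\ref{s:prelim} collects the background material. The optimality conditions are derived in Section~\ref{s:opt}, and the bounds \eqref{eq:alpha} in Section~\ref{s:exponent}. Section~\ref{s:sharp} constructs problems that attain the dimensions in the table. Section~\ref{s:conclusion} lists some open questions.

\section{Preliminaries}\label{s:prelim}

Throughout, $m\geq 2$, $d:=m-1$, and $I:=\{1,\dots,m\}$. The norm $\|\cdot\|$ is Euclidean, vector inequalities are componentwise, and $t^+:=\max\{t,0\}$. We set $\one:=(1,\dots,1)\in\R^m$ and $\Delta:=\{\lambda\in\R^m_+\mid \langle\lambda,\one\rangle=1\}$. We also fix a linear isometry $J$ from $\R^d$ onto $\one^\perp$. It satisfies
\begin{align}\label{eq:J}
\forall \xi\in\R^d,\quad \max_{i\in I}(J\xi)_i\geq \|\xi\|/m.
\end{align}
Indeed, if $M$ is this maximum, then $\|\xi\|\leq\|M\one-J\xi\|\leq\|M\one-J\xi\|_1=mM$.

We write $\partial$ for the limiting subdifferential. The indicator function, limiting normal cone, and contingent cone of a closed set $S$ are denoted by $\delta_S$, $N_S$, and $T_S$. The set $S$ is \emph{derivable} if $\dist(x+t\nu,S)=o(t)$ as $t\downarrow 0$ for all $x\in S$ and $\nu\in T_S(x)$. Closed convex sets are derivable.

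\begin{lemma}[See \cite{Mordukhovich,RW}]\label{l:calculus}
Let $S$ be closed, and let $\varphi$ and $\psi$ be locally Lipschitz around $\bar x\in S$. Then the following hold:
\begin{enumerate}
\item If $\bar x$ is a local minimizer of $\varphi$ on $S$, then $0\in\partial(\varphi+\delta_S)(\bar x)$.
\item $\partial(\psi+\varphi+\delta_S)(\bar x)\subseteq\partial\psi(\bar x)+\partial(\varphi+\delta_S)(\bar x)$ and $\partial\delta_S(\bar x)=N_S(\bar x)$.
\item If $S\ni x^k\to\bar x$ and $\partial(\varphi+\delta_S)(x^k)\ni v^k\to v$, then $v\in\partial(\varphi+\delta_S)(\bar x)$.
\end{enumerate}
\end{lemma}

\begin{definition}[See \cite{FabianPreiss}]
Let $\varphi\colon\R^d\to\R$ be Lipschitz. Denote by $D^+\varphi(z;v)$ and $D^-\varphi(z;v)$ the upper and lower limits of $(\varphi(z+tv)-\varphi(z))/t$ as $t\downarrow 0$. A vector $\ell\in\R^d$ is an \emph{intermediate derivative} of $\varphi$ at $z$ if
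\begin{align*}
\forall v\in\R^d,\quad D^-\varphi(z;v)\leq\langle\ell,v\rangle\leq D^+\varphi(z;v).
\end{align*}
\end{definition}

The $s$-dimensional Hausdorff measure is denoted by $\mathcal H^s$, and Hausdorff dimension by $\dimH$. The next three facts are needed only in Section~\ref{s:sharp}.

\begin{lemma}\label{l:tools}
\begin{enumerate}
\item\label{l:digits} \textup{(See \cite[Theorem~9.3]{Falconer})} If $b\geq 2$ is an integer and $\varnothing\neq A\subseteq\{0,\dots,b-1\}^d$, then the set $\{\sum_{k\geq1}b^{-k}a_k\mid a_k\in A\}$ has Hausdorff dimension $\log|A|/\log b$.
\item\label{l:assouad} \textup{(See \cite{Assouad})} There exist an integer $n_0=n_0(m)$ and a continuous map $\theta\colon\R^m\to\R^{n_0}$ such that $\|\theta(y)-\theta(y')\|^2\geq\|y-y'\|$ for all $y,y'$.
\item\label{l:hartman} \textup{(See \cite{Hartman})} Products of DC functions on $\R^n$ are DC, and every locally DC function on $\R^n$ is DC.
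\end{enumerate}
\end{lemma}

We use the standard properties of entropy $\Ent$ (discrete or differential) and mutual information $\MI$, with natural logarithms; see \cite{Cover}. All our continuous random variables are finite mixtures of nondegenerate Gaussians, so all entropies are finite. For such a variable $W$ in $\R^k$, the relative entropy with respect to the standard Gaussian law is
\begin{align}\label{eq:KL}
\KL(W):=\frac k2\log(2\pi)+\frac12\E\|W\|^2-\Ent(W).
\end{align}
It is nonnegative and convex in the law of $W$.

\begin{lemma}\label{l:gauss}
If $W$ is real-valued, then $(\E W)^2\leq 2\KL(W)$. If moreover $\KL(W)\leq 1/50$, then $\Prob(|W-a|\leq 1/2)\leq 1/2$ for all $a\in\R$.
\end{lemma}
\begin{proof}
The first claim follows from $\KL(W)=\KL(W-\E W)+\frac12(\E W)^2$. By Pinsker's inequality, the probability in the second claim is at most $1/\sqrt{2\pi}+\sqrt{\KL(W)/2}\leq 0.4+0.1$.
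\end{proof}

\section{Optimality conditions}\label{s:opt}

Following \cite{TDN}, we consider the problem
\begin{align}\label{eq:MP}
\min_{x\in S}F(x),\qquad F_i:=f_i+g_i-h_i,\quad i\in I,\tag{MP}
\end{align}
where $S\subseteq\R^n$ is nonempty and closed. On an open set containing $S$, each $f_i$ is locally Lipschitz, each $g_i$ is continuously differentiable, and each $h_i$ is $\beta$-weakly convex. In particular, $h_i$ is locally Lipschitz and directionally differentiable there, and
\begin{align}\label{eq:weak}
\forall x,\bar x\in S,\ \forall u\in\partial h_i(\bar x),\quad h_i(x)\geq h_i(\bar x)+\langle u,x-\bar x\rangle-\frac\beta2\|x-\bar x\|^2.
\end{align}
We call \eqref{eq:MP} a \emph{DC problem} if $S$, $f_i$, and $h_i$ are convex and $g_i\equiv 0$.

\begin{definition}
Let $\bar x\in S$.
\begin{enumerate}
\item A vector $y\in\R^m$ is a \emph{level} of $\bar x$ if $F(\bar x)\leq y$ and no $x\in S$ in some neighborhood of $\bar x$ satisfies $F(x)<y$. The point $\bar x$ is a \emph{local weak Pareto solution} if $F(\bar x)$ is a level of $\bar x$.
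\item The point $\bar x$ is \emph{strongly stationary} if there exists $\lambda\in\Delta$ such that
\begin{align}\label{eq:strong}
\sum_{i\in I}\lambda_i\partial h_i(\bar x)\subseteq\sum_{i\in I}\lambda_i\big(\partial f_i(\bar x)+\nabla g_i(\bar x)\big)+N_S(\bar x).
\end{align}
\item A vector $v\in\R^m$ is an \emph{attainable variation} at $\bar x$ if there are points $x(t)\in S$, defined for all small $t>0$, such that $x(t)\to\bar x$ and $F(x(t))\leq F(\bar x)+tv+o(t)$ as $t\downarrow 0$. A vector $\lambda\in\Delta$ is a \emph{common multiplier} at $\bar x$ if $\langle\lambda,v\rangle\geq 0$ for all attainable variations $v$.
\end{enumerate}
\end{definition}

Every point that has a level is a local weak Pareto solution. Levels other than $F(\bar x)$ let us treat scalarizations with inactive objectives or constraints. Our dimension bounds are expressed through the following extremal problem.

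\begin{definition}\label{d:config}
Let $w_1,\dots,w_d$ be the standard basis of $\R^d$, and let $w_0:=-(w_1+\dots+w_d)$. A set $A\subseteq\{0,\dots,N-1\}^d$ is a \emph{monotone configuration of order $N$} if there is a labeling $\sigma\colon A\to\{0,\dots,N-1\}$ such that $\sigma(a')>\sigma(a)$ whenever $a,a'\in A$ and $a'-a$ is a positive multiple of one of $w_0,\dots,w_d$. We denote by $M_d(N)$ the largest size of such a set, and put
\begin{align*}
\alpha_d:=\limsup_{N\to+\infty}\frac{\log M_d(N)}{\log N}.
\end{align*}
\end{definition}

If $d=1$, then $w_0=-w_1$, so $M_1(N)=1$ and $\alpha_1=0$.

\begin{theorem}[Intermediate differentiability]\label{t:intermediate}
Let $\varphi\colon\R^d\to\R$ be Lipschitz. Then the set of points at which $\varphi$ has no intermediate derivative has Hausdorff dimension at most $\alpha_d$. It is countable if $d=1$.
\end{theorem}
\begin{proof}
Let $\bar z$ be such a point. The function $p(v):=\min\{D^+\varphi(\bar z;v),-D^-\varphi(\bar z;-v)\}$ is continuous and positively homogeneous, and it has no linear minorant. Consider the open cone $O:=\{(v,a)\mid a>p(v)\}$. If $\conv O\neq\R^{d+1}$, then $O$ lies in a half-space bounded by a hyperplane through the origin. Since $O$ projects onto $\R^d$, this hyperplane is the graph of a linear minorant of $p$. Hence $\conv O=\R^{d+1}$.

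Choose inductively a dense set of rational points in $O$ such that the $v$-components of any $d$ of them are linearly independent. The convex cone generated by these points is dense in $\R^{d+1}$, and so equals $\R^{d+1}$. By Carath\'eodory's theorem, $(0,-1)$ is a positive combination of linearly independent points of this set. Their $v$-components are dependent, so there are exactly $d+1$ of them, and the coefficients are rational. We thus obtain rational pairs $(v_j,a_j)$, $0\leq j\leq d$, such that $v_1,\dots,v_d$ is a basis and
\begin{align*}
p(v_j)<a_j,\qquad \sum_{j=0}^d v_j=0,\qquad \sum_{j=0}^d a_j=-1.
\end{align*}
There are a rational invertible matrix $Q$ and a rational vector $\ell$ such that $Qw_j=v_j$ and $\langle\ell,v_j\rangle=a_j+1/(d+1)$ for all $j$. Set $\psi(z):=(d+1)(\langle\ell,Qz\rangle-\varphi(Qz))$. At $z=Q^{-1}\bar z$, there is a rational $\rho>0$ such that, for each $j$, one of the inequalities
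\begin{align}\label{eq:increase}
\psi(z+tw_j)-\psi(z)\geq t,\qquad \psi(z)-\psi(z-tw_j)\geq t
\end{align}
holds for all $t\in[0,\rho]$. There are only countably many triples $(Q,\ell,\rho)$. After cutting $\R^d$ into cubes of side $\rho$ and rescaling, it therefore suffices to bound the set $\Sigma$ of points $z\in[0,1)^d$ that have this property with $\rho=1$, for a fixed Lipschitz function $\psi$.

Let the integer $L\geq1$ be a Lipschitz constant of $\psi$ for $\|\cdot\|_\infty$. Given an integer $R\geq 1$, let $A$ be the set of $a\in\{0,\dots,R-1\}^d$ such that $R^{-1}(a+[0,1)^d)$ meets $\Sigma$. Split $A$ into residue classes modulo $2L+1$. If $a$ and $a'=a+kw_j$, with $k>0$, lie in the same class, then $2L+1\leq k<R$.

We also split $\Sigma$ beforehand into $2^{d+1}$ parts, according to which inequality in \eqref{eq:increase} holds for each $j$, and treat each part separately. We can then apply either the first inequality at a point of the cube of $a$, or the second at a point of the cube of $a'$, with $t=k/R$. In both cases,
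\begin{align*}
R\psi(a'/R)-R\psi(a/R)\geq k-2L\geq 1.
\end{align*}
The labels $\lfloor R\psi(a/R)\rfloor$ lie among $LR+1$ consecutive integers. Each residue class is thus a monotone configuration of order $LR+1$. Consequently, $\Sigma$ meets at most $2^{d+1}(2L+1)^dM_d(LR+1)$ of the cubes of side $1/R$. Letting $R\to+\infty$ gives $\dimH\Sigma\leq\alpha_d$, and shows that $\Sigma$ is finite if $d=1$.
\end{proof}

The next theorem does not use the DC-type structure.

\begin{theorem}[Existence of a common multiplier]\label{t:common}
Let $S\subseteq\R^n$ be closed and let $F\colon S\to\R^m$ be continuous. Then there is a set $Y\subseteq\R^m$ with $\dimH Y\leq\alpha_{m-1}$, countable if $m=2$, that has the following property. If $y\notin Y$ is a level of $\bar x\in S$, then there is a common multiplier $\lambda$ at $\bar x$ with $\langle\lambda,y-F(\bar x)\rangle=0$.
\end{theorem}
\begin{proof}
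For each closed ball $\Omega$ with rational center and radius that meets $S$, define the Lipschitz function
\begin{align*}
\varphi_\Omega(y):=\min_{x\in S\cap\Omega}\max_{i\in I}\,(F_i(x)-y_i).
\end{align*}
Since $\varphi_\Omega(y+s\one)=\varphi_\Omega(y)-s$, its zero set is the image of the Lipschitz map $\Gamma_\Omega(z):=Jz+\varphi_\Omega(Jz)\one$. Let $\Sigma_\Omega$ be the set of points at which $\varphi_\Omega\circ J$ has no intermediate derivative. By Theorem~\ref{t:intermediate}, the countable union $Y:=\bigcup_\Omega\Gamma_\Omega(\Sigma_\Omega)$ has the stated size.

Let $y\notin Y$ be a level of $\bar x$. For a small ball $\Omega$ with $\bar x$ in its interior, we have $\varphi_\Omega(y)=0$. Hence $y=\Gamma_\Omega(z)$, where $\varphi_\Omega\circ J$ has an intermediate derivative $\ell$ at $z$. Put $\lambda:=\frac1m\one-J\ell$. Then $\langle\lambda,\one\rangle=1$ and, for every $v=J\xi+s\one$,
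\begin{align*}
D^+\varphi_\Omega(y;v)=D^+(\varphi_\Omega\circ J)(z;\xi)-s\geq\langle\ell,\xi\rangle-s=-\langle\lambda,v\rangle.
\end{align*}
Suppose that $S\ni x(t)\to\bar x$ and $F(x(t))\leq y+tv+o(t)$. Then $\varphi_\Omega(y+tv)\leq o(t)$, and so $\langle\lambda,v\rangle\geq 0$. This applies to every attainable variation $v$, because $F(\bar x)\leq y$. With $x(t)\equiv\bar x$, it also applies to every $v\in\R^m_+$ and to $v=F(\bar x)-y$. These two choices give $\lambda\geq 0$ and $\langle\lambda,y-F(\bar x)\rangle=0$.
\end{proof}

To pass from common multipliers to \eqref{eq:strong}, we use a standard construction of descent curves.

\begin{lemma}\label{l:curve}
Suppose that $\lambda\in\Delta$ does not satisfy \eqref{eq:strong} at $\bar x\in S$. Then there are $c,\rho>0$ and a $1$-Lipschitz curve $x\colon[0,\rho]\to S$ such that $x(0)=\bar x$ and
\begin{align}\label{eq:descent}
\forall t\in[0,\rho],\quad \langle\lambda,F(x(t))-F(\bar x)\rangle\leq -ct.
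\end{align}
\end{lemma}
\begin{proof}
Choose $u_i\in\partial h_i(\bar x)$ such that $\sum_i\lambda_iu_i$ is not in the right-hand side of \eqref{eq:strong}, and set
\begin{align*}
\Phi(x):=\sum_{i\in I}\lambda_i\big(f_i(x)+g_i(x)-h_i(\bar x)-\langle u_i,x-\bar x\rangle\big)+\frac\beta2\|x-\bar x\|^2.
\end{align*}
By \eqref{eq:weak}, $\Phi\geq\langle\lambda,F\rangle$ on $S$, with equality at $\bar x$. By Lemma~\ref{l:calculus}(ii), $0\notin\partial(\Phi+\delta_S)(\bar x)$. By Lemma~\ref{l:calculus}(iii), there are small $c,\rho>0$ such that all elements of $\partial(\Phi+\delta_S)(x)$ have norm greater than $c$ whenever $x\in S$ and $\|x-\bar x\|\leq\rho$.

Fix an integer $k\geq1$ and let $x^0:=\bar x$. For $0\leq l<k$, let $x^{l+1}$ minimize $\Phi+c\|\cdot-x^l\|$ over $\{x\in S\mid \|x-x^l\|\leq\rho/k\}$. If $\|x^{l+1}-x^l\|<\rho/k$, then Lemma~\ref{l:calculus} gives an element of $\partial(\Phi+\delta_S)(x^{l+1})$ of norm at most $c$, which is impossible. Thus $\|x^{l+1}-x^l\|=\rho/k$ and $\Phi(x^{l+1})\leq\Phi(x^l)-c\rho/k$. The polygonal curves that pass through $x^l$ at time $l\rho/k$ are $1$-Lipschitz. By the Arzel\`a--Ascoli theorem, a subsequence converges uniformly as $k\to+\infty$. Its limit lies in $S$ and satisfies $\Phi(x(t))\leq\Phi(\bar x)-ct$.
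\end{proof}

Let $E$ be the set of all $y\in\R^m$ that are a level of some point $\bar x$ at which no $\lambda\in\Delta$ satisfies both \eqref{eq:strong} and $\langle\lambda,y-F(\bar x)\rangle=0$. This set contains all exceptional values. In other words, every local weak Pareto solution $\bar x$ with $F(\bar x)\notin E$ is strongly stationary.

\begin{theorem}[Necessity of strong stationarity]\label{t:main}
For every problem \eqref{eq:MP}, the following hold:
\begin{enumerate}
\item\label{t:null} $\mathcal H^{m-1}(E)=0$.
\item\label{t:two} If $m=2$, then $E$ is countable.
\item\label{t:dim} If $S$ is derivable and each $f_i$ is directionally differentiable, then $\dimH E\leq\alpha_{m-1}$. This applies, in particular, to every DC problem.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $y\in E$, and let $\bar x$ be a corresponding point. We keep the notation of the proof of Theorem~\ref{t:common}.

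\ref{t:null}: Write $y=\Gamma_\Omega(z)$, and suppose that $\varphi_\Omega\circ J$ is differentiable at $z$. Its gradient is an intermediate derivative. The associated vector $\lambda\in\Delta$ satisfies $\langle\lambda,y-F(\bar x)\rangle=0$ and $\nabla\varphi_\Omega(y)=-\lambda$. As $y\in E$, Lemma~\ref{l:curve} applies to $\lambda$. Put $v(t):=F(x(t))-F(\bar x)=O(t)$. Since $F(x(t))\leq y+v(t)$, for small $t>0$ we get
\begin{align*}
0\geq\varphi_\Omega(y+v(t))=-\langle\lambda,v(t)\rangle+o(t)\geq ct+o(t),
\end{align*}
a contradiction. By Rademacher's theorem, $E$ is therefore covered by countably many Lipschitz images of null subsets of $\R^{m-1}$.

For the other two claims, it suffices to show that $y\in Y$. Suppose not, and let $\lambda$ be the common multiplier from Theorem~\ref{t:common}. Again Lemma~\ref{l:curve} applies, and we define $v(t)$ as above. In each case, we reach a contradiction by finding an attainable variation $v$ with $\langle\lambda,v\rangle<0$.

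\ref{t:two}: Set $s(t):=v_1(t)-v_2(t)$ and $w:=(\lambda_2,-\lambda_1)$, so that $v(t)=s(t)w+\langle\lambda,v(t)\rangle\one$. For small $t>0$, we have $s(t)\neq0$, because otherwise $v(t)<0$ by \eqref{eq:descent}. Hence $s(t)$ has a constant sign $\epsilon\in\{-1,1\}$. Moreover, $|s(t)|\leq Lt$ for some $L>0$. For small $\tau>0$, let $t(\tau)$ be the first time at which $|s|=\tau$. Then $t(\tau)\to0$ as $\tau\downarrow0$, and
\begin{align*}
v(t(\tau))\leq\tau\Big(\epsilon w-\frac cL\one\Big).
\end{align*}
Thus $\epsilon w-\frac cL\one$ is an attainable variation, and its inner product with $\lambda$ is $-c/L$.

\ref{t:dim}: Let $\nu\in T_S(\bar x)$ be a cluster point of $(x(t)-\bar x)/t$ as $t\downarrow0$. Since $F$ is locally Lipschitz and directionally differentiable, \eqref{eq:descent} gives $\langle\lambda,F'(\bar x;\nu)\rangle\leq-c$. By derivability, $S$ contains points $\bar x+t\nu+o(t)$ for all small $t>0$. Hence $F'(\bar x;\nu)$ is an attainable variation.
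\end{proof}

\begin{remark}\label{r:main}
\begin{enumerate}
\item Suppose that $S$, $f_i$, and $g_i$ are convex and that $h_i$ is polyhedral convex. Then strong stationarity implies local weak Pareto optimality \cite[Theorem~3.10]{TDN}. The two properties are thus equivalent at every $\bar x\in S$ with $F(\bar x)\notin E$.
\item\label{r:semialg} If the data are semialgebraic, then so is $E$, by the Tarski--Seidenberg theorem. In this case, Theorem~\ref{t:main}\ref{t:null} gives $\dimH E\leq m-2$.
\end{enumerate}
\end{remark}

\begin{corollary}[Scalarized problems]
There are Lebesgue null sets $E_1\subseteq\R^m$ and $E_2\subseteq\R^{m-1}$ such that, for all $r\notin E_1$ and $b=(b_2,\dots,b_m)\notin E_2$, every local solution of either of the problems
\begin{align*}
\min_{x\in S}\max_{i\in I}\,(F_i(x)-r_i),\qquad\quad \min\{F_1(x)\mid x\in S,\ F_i(x)\leq b_i,\ i=2,\dots,m\}
\end{align*}
satisfies \eqref{eq:strong} with some $\lambda\in\Delta$ that vanishes on the inactive indices. Under the assumptions of Theorem~\ref{t:main}\ref{t:dim}, $\dimH E_1\leq\alpha_{m-1}+1$ and $\dimH E_2\leq\alpha_{m-1}$. If $m=2$, then $E_2$ is countable.
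\end{corollary}
\begin{proof}
A local solution of the first problem with value $s$ has the level $r+s\one$. A local solution $\bar x$ of the second has the level $(F_1(\bar x),b)$. Take $E_1:=E+\R\one$, and let $E_2$ be the projection of $E$ onto the last $m-1$ coordinates.
\end{proof}

\begin{corollary}[Second-order condition with one multiplier]
Let $S=\R^n$, let $F$ be twice continuously differentiable, and let $Y$ be as in Theorem~\ref{t:common}. If $\bar x$ is a local weak Pareto solution with $F(\bar x)\notin Y$, then there exists $\lambda\in\Delta$ such that $\sum_i\lambda_i\nabla F_i(\bar x)=0$ and
\begin{align*}
\sum_{i\in I}\lambda_i\langle\nabla^2F_i(\bar x)\nu,\nu\rangle\geq0\quad\text{for all $\nu$ with }\nabla F(\bar x)\nu\leq0.
\end{align*}
\end{corollary}
\begin{proof}
The points $\bar x+t\nu$ show that $\nabla F(\bar x)\nu$ is an attainable variation for every $\nu$. If $\nabla F(\bar x)\nu\leq0$, the points $\bar x+\sqrt{2t}\,\nu$ show that $(\langle\nabla^2F_i(\bar x)\nu,\nu\rangle)_{i\in I}$ is one as well.
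\end{proof}

\section{Estimates for the exponent}\label{s:exponent}

In this section, we prove \eqref{eq:alpha}. Both bounds are clear for $d=1$, so we assume that $d\geq2$.

\begin{theorem}[Lower bound]
One has $\alpha_d\geq d-1/d$.
\end{theorem}
\begin{proof}
Let $T$ be a positive multiple of $d!$, and set $t_j:=(j+1)T+1$ for $0\leq j\leq d$. These numbers are pairwise coprime. Indeed, a prime dividing $t_i$ and $t_j$, with $i\neq j$, would divide $(i-j)T$, hence $T$, hence $1$. For $k=(k_0,\dots,k_d)\in\{0,\dots,T^{d-1}-1\}^{d+1}$, define
\begin{align*}
a(k):=\sum_{j=0}^dk_jt_jw_j,\qquad \sigma(k):=\sum_{j=0}^dk_j.
\end{align*}
Suppose that $a(k')-a(k)=sw_i$ with $s\geq0$. A linear combination of $w_0,\dots,w_d$ vanishes only if its coefficients are equal. Hence there is an integer $c$ such that $(k'_j-k_j)t_j=c$ for all $j\neq i$, and $(k'_i-k_i)t_i-s=c$. Then $\prod_{j\neq i}t_j$ divides $c$, while $|c|<T^{d-1}t_l\leq\prod_{j\neq i}t_j$ for any $l\neq i$. So $c=0$, which gives $k'_j=k_j$ for $j\neq i$ and $k'_i-k_i=s/t_i$.

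The case $s=0$ shows that $k\mapsto a(k)$ is injective, and the case $s>0$ gives $\sigma(k')>\sigma(k)$. After a translation, we obtain a monotone configuration with $T^{d^2-1}$ points and of order $O(T^d)$. It remains to let $T\to+\infty$.
\end{proof}

For the upper bound, we place on a configuration the probability law that maximizes a suitable entropy functional. If this law had large variance, maximality would make it nearly centered and well spread on most lines in each direction $w_j$. Since the $w_j$ sum to zero, a function that increases in all these directions would then be nearly constant on most lines. This also contradicts maximality.

\begin{theorem}[Upper bound]\label{t:upper}
There is a constant $C_d$ such that $M_d(N)\leq C_dN^{d-10^{-5}/d^2}$ for all $N\geq1$. In particular, $\alpha_d\leq d-10^{-5}/d^2$.
\end{theorem}
\begin{proof}
Let $A$ be a nonempty monotone configuration of order $N$ with labeling $\sigma$. Sums over $j$ run from $0$ to $d$ unless indicated otherwise. Let $n_j:=w_j/\|w_j\|$, and let $\pi_j$ be the orthogonal projection onto $n_j^\perp$. Thus $\pi_jx$ identifies the line through $x$ in the direction $w_j$. Set
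\begin{align*}
\kappa:=\frac d2+1,\qquad \eta:=\frac{2\cdot10^{-5}}{d},\qquad q(x):=\frac12\|x\|^2+\langle x,n_0\rangle^2=\sum_j\langle x,n_j\rangle^2-\frac12\|x\|^2.
\end{align*}
Note that $\kappa=d(d+\frac12)-(d^2-1)$. For a random variable $X$ with values in $A$, define $V(X):=\E\,q(X-\E X)$ and
\begin{align*}
\Psi(X):=\Big(d+\frac12\Big)\Ent(X)-\sum_j\Ent(\pi_jX)-\frac{\kappa-\eta}{2}\log(1+V(X)).
\end{align*}
This is a continuous function of the law of $X$. From now on, let $X$ maximize $\Psi$, and write $V:=V(X)$. We claim that
\begin{align}\label{eq:claim}
V\leq10^7\kappa d.
\end{align}

\emph{Step 1: The claim implies the theorem.} By Gibbs' inequality,
\begin{align*}
\Ent(X)\leq V+\log\sum_{x\in\Z^d}e^{-q(x-\E X)}.
\end{align*}
So \eqref{eq:claim} bounds $\max\Psi$ by a constant depending only on $d$. Now evaluate $\Psi$ at the uniform law on $A$. At most $dN^{d-1}$ lines in each direction meet $A$, and the variance term is $O(N^2)$. Therefore,
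\begin{align*}
\Big(d+\frac12\Big)\log|A|\leq(d^2-1+\kappa-\eta)\log N+O(1)=\Big(d\Big(d+\frac12\Big)-\eta\Big)\log N+O(1),
\end{align*}
with constants depending only on $d$. Since $\eta/(d+\frac12)\geq10^{-5}/d^2$, the theorem follows.

Suppose now that \eqref{eq:claim} fails. Let $Z$ be any random variable defined jointly with $X$, and put $V_Z:=\E\,q(X-\E[X\mid Z])\leq V$. Every conditional law of $X$ given $Z$ is a law on $A$, so its $\Psi$-value is at most $\Psi(X)$. Averaging and using Jensen's inequality, we obtain
\begin{align}\label{eq:max}
\Big(d+\frac12\Big)\MI(X;Z)-\sum_j\MI(\pi_jX;Z)\geq\frac{\kappa-\eta}{2}\log\frac{1+V}{1+V_Z}\geq0.
\end{align}
We apply this to two choices of $Z$.

\emph{Step 2: A Gaussian observation.} Let $\varepsilon:=1/8$, and let $G$ be a standard Gaussian vector in $\R^d$ independent of $X$. Set
\begin{align*}
U:=\sqrt{\kappa/V}\,(X-\E X),\qquad Z:=\sqrt{1-\varepsilon^2}\,U+\varepsilon G,
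\end{align*}
and
\begin{align*}
T_j:=\sqrt{1-\varepsilon^2}\,\langle U,n_j\rangle,\qquad Z_j:=\langle Z,n_j\rangle=T_j+\varepsilon\langle G,n_j\rangle.
\end{align*}
Then $\E q(U)=\E q(G)=\E q(Z)=\kappa$ and $\E q(U-\sqrt{1-\varepsilon^2}\,Z)=\varepsilon^2\kappa$. The conditional expectation is the best predictor for the quadratic form $q$, so $V_Z\leq\varepsilon^2V$. The middle term of \eqref{eq:max} is therefore at least
\begin{align}\label{eq:rhs}
(\kappa-\eta)\log\frac1\varepsilon-\frac{\kappa}{2\varepsilon^2V}.
\end{align}

For a line $l$ of positive probability in the direction $w_j$, let $\delta_j(l)$ be the value of $\KL$ at the conditional law of $Z_j$ given $X\in l$. Let $\delta_j$ be the expectation of $\delta_j(l)$ over the line through $X$, and put $\delta:=\sum_j\delta_j$. By \eqref{eq:KL},
\begin{align}\label{eq:deltaj}
\Ent(Z_j\mid\pi_jX)=\frac12\log(2\pi)+\frac12\E Z_j^2-\delta_j.
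\end{align}
Given $\pi_jX$, the vector $\pi_jZ$ is a translate of $\varepsilon\pi_jG$ and is independent of $Z_j$. With $\gamma:=\frac12\log(2\pi e\varepsilon^2)$, it follows that
\begin{align*}
\MI(X;Z)=\Ent(Z)-d\gamma,\qquad \MI(\pi_jX;Z)=\Ent(Z)-(d-1)\gamma-\Ent(Z_j\mid\pi_jX).
\end{align*}
By \eqref{eq:KL}, \eqref{eq:deltaj}, and $\E q(Z)=\kappa$, the left-hand side of \eqref{eq:max} equals
\begin{align}\label{eq:lhs}
\sum_j\Ent(Z_j\mid\pi_jX)-\frac12\Ent(Z)-\kappa\gamma=\kappa\log\frac1\varepsilon+\frac12\KL(Z)-\delta.
\end{align}
For $1\leq j\leq d$, the coordinates $Z_1,\dots,Z_{j-1}$ are functions of $\pi_jZ$. The chain rule thus gives
\begin{align*}
\Ent(Z)\geq\sum_{j=1}^d\Ent(Z_j\mid\pi_jZ,\pi_jX)=\sum_{j=1}^d\Ent(Z_j\mid\pi_jX),
\end{align*}
that is, $\KL(Z)\leq\delta_1+\dots+\delta_d\leq\delta$. Comparing \eqref{eq:lhs} with \eqref{eq:rhs} and using $V>10^7\kappa d$, we conclude that
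\begin{align}\label{eq:small}
\delta\leq2\eta\log8+\frac{64\kappa}{V}\leq\frac{10^{-4}}{d}.
\end{align}

\emph{Step 3: A binary observation.} By convexity, $\KL(Z_1)\leq\delta_1\leq1/50$. Also, $\Prob(|\varepsilon\langle G,n_1\rangle|\leq1/2)\geq15/16$ by Chebyshev's inequality. Lemma~\ref{l:gauss} then shows that $\Prob(X=a)\leq8/15$ for every $a\in A$. List the points of $A$ by decreasing label, breaking ties arbitrarily. Some initial segment of this list has probability in $[7/30,23/30]$. Let $B$ be the indicator of the event that $X$ lies in this segment. Then $\Var B>1/6$. On each line in the direction $w_j$, the variable $B$ is a nondecreasing function of $T_j$.

For small $t>0$, let $Z'\in\{-1,1\}$ satisfy $\Prob(Z'=1\mid X)=\frac12(1+t(B-\E B))$. For every function $W$ of $X$, expanding the binary entropy at $1/2$ gives
\begin{align*}
\MI(W;Z')=\frac{t^2}{2}\Var(\E[B\mid W])+O(t^4).
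\end{align*}
Applying \eqref{eq:max} to $Z'$ and letting $t\downarrow0$, we get $(d+\frac12)\Var B\geq\sum_j\Var(\E[B\mid\pi_jX])$. By the law of total variance,
\begin{align}\label{eq:varlower}
\sum_j\E\Var(B\mid\pi_jX)\geq\frac12\Var B>\frac1{12}.
\end{align}

\emph{Step 4: Monotonicity along lines.} Fix a line $l$ of positive probability in the direction $w_j$, and condition on $X\in l$. Let $b:=\E[B\mid l]$, and let $\chi$ be the quantile function of $T_j$. Since $B$ is nondecreasing in $T_j$,
\begin{align*}
\Cov(B,T_j\mid l)=\Lambda(b),\qquad\text{where}\quad \Lambda(s):=\int_{1-s}^1\big(\chi(r)-\E[T_j\mid l]\big)\,dr.
\end{align*}
The function $\Lambda$ is concave and vanishes at $0$ and $1$. Moreover, $\Lambda(1/2)=\frac12\E[|T_j-a|\mid l]$, where $a:=\chi(1/2)$. Hence
\begin{align*}
\Cov(B,T_j\mid l)\geq b(1-b)\,\E[|T_j-a|\mid l]\geq0.
\end{align*}
If $\delta_j(l)\leq1/50$, then Lemma~\ref{l:gauss} gives $\E[|Z_j-a|\mid l]\geq1/4$, and so $\E[|T_j-a|\mid l]\geq1/4-\varepsilon=1/8$. Otherwise, $b(1-b)\leq1/4\leq13\delta_j(l)$. In both cases,
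\begin{align}\label{eq:line}
\Var(B\mid l)\leq8\Cov(B,T_j\mid l)+13\delta_j(l).
\end{align}

Set $b_j:=\E[B\mid\pi_jX]$ and $\mu_j:=\E[T_j\mid\pi_jX]=\E[Z_j\mid\pi_jX]$. Then $\E\mu_j=0$, and $\E\mu_j^2\leq2\delta_j$ by Lemma~\ref{l:gauss}. Since $\sum_jw_j=0$, we have $\sum_j\|w_j\|T_j=0$. Using $\sum_j\|w_j\|^2=2d$, we obtain
\begin{align*}
\sum_j\|w_j\|\,\E\Cov(B,T_j\mid\pi_jX)=-\sum_j\|w_j\|\,\E\Big[\Big(b_j-\frac12\Big)\mu_j\Big]\leq\frac12\sum_j\|w_j\|\sqrt{2\delta_j}\leq\sqrt{d\delta}.
\end{align*}
All these covariances are nonnegative, and $\|w_j\|\geq1$. So \eqref{eq:line} and \eqref{eq:small} yield
\begin{align*}
\sum_j\E\Var(B\mid\pi_jX)\leq8\sqrt{d\delta}+13\delta\leq0.0813<\frac1{12}.
\end{align*}
This contradicts \eqref{eq:varlower} and proves \eqref{eq:claim}.
\end{proof}

\section{Sharpness of the optimality conditions}\label{s:sharp}

We first show that every monotone configuration gives rise to a DC problem, so that the bound in Theorem~\ref{t:main}\ref{t:dim} is attained.

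\begin{theorem}[Sharpness for DC problems]\label{t:sharpDC}
For every $m\geq2$, there is an unconstrained DC problem with $m$ objectives whose set of exceptional values has Hausdorff dimension $\alpha_{m-1}$.
\end{theorem}
\begin{proof}
Let $A$ be a nonempty monotone configuration of order $N$ with labeling $\sigma$. For a sequence $\omega=(a_k)_{k\geq1}$ in $A$, set
\begin{align*}
\xi(\omega):=\sum_{k\geq1}(4N)^{-k}a_k,\qquad s(\omega):=\sum_{k\geq1}(4N)^{-k}\sigma(a_k).
\end{align*}
We claim that, for all $\omega$, $\omega'$, $j$, and $t\geq0$,
\begin{align}\label{eq:separation}
s(\omega)-s(\omega')+\frac{t}{2N}\leq5N\|\xi(\omega)+tw_j-\xi(\omega')\|_\infty.
\end{align}
This is clear if $\omega=\omega'$. Otherwise, let $a\neq a'$ be the first entries in which they differ, at index $k$. Multiply \eqref{eq:separation} by $(4N)^k$ and absorb this factor into $t$. The norm becomes $r:=\|tw_j-(a'-a)-e\|_\infty$ for some $e$ with $\|e\|_\infty\leq1/4$. The difference of the $s$-values becomes at most $\sigma(a)-\sigma(a')+1/4$. Since $t\leq N+r$, the left-hand side is at most
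\begin{align*}
\sigma(a)-\sigma(a')+\frac34+r.
\end{align*}
If $a'-a$ is a positive multiple of $w_j$, this is at most $r$. If not, the nonzero integer vector $a'-a$ has $\|\cdot\|_\infty$-distance at least $1/2$ from $\R_+w_j$. Then $r\geq1/4$, and the expression is at most $N+r\leq5Nr$. This proves \eqref{eq:separation}.

Let $K\subseteq\R^m$ be the compact set of all points $5NmJ\xi(\omega)-s(\omega)\one$, and put $v_j:=5NmJw_j-\frac1{2N}\one$. By \eqref{eq:J} and \eqref{eq:separation},
\begin{align}\label{eq:nondom}
\max_{i\in I}\,(y+tv_j-y')_i\geq0\quad\text{for all }y,y'\in K,\ t\geq0,\ 0\leq j\leq d.
\end{align}
Moreover, $\sum_jv_j<0$. Projecting $K$ onto $\one^\perp$ and using Lemma~\ref{l:tools}\ref{l:digits}, we get $\dimH K\geq\log|A|/\log(4N)$.

Take $\theta$ from Lemma~\ref{l:tools}\ref{l:assouad}, and let $\mu:=\max_j\|v_j\|_\infty$. For $z\in\R^{n_0}$ and $\tau=(\tau_0,\dots,\tau_d)\in\R^m$, define $F(z,\tau):=P(z)+Q(\tau)$, where
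\begin{align*}
P_i(z):=\min_{y\in K}\big(y_i+4\|z-\theta(y)\|^2\big),\qquad Q(\tau):=\sum_j\tau_jv_j+\mu\Big(\|\tau\|_1-\max_j\tau_j^+\Big)\one.
\end{align*}
Since $4\|\cdot\|^2-P_i$ is convex, each $F_i$ is DC. Given $z$, choose $y^*\in K$ with $\theta(y^*)$ nearest to $z$. For every $y\in K$,
\begin{align*}
4\|z-\theta(y)\|^2\geq\|\theta(y^*)-\theta(y)\|^2\geq\|y^*-y\|.
\end{align*}
Hence $P(z)\geq y^*$, and in particular $P(\theta(y))=y$ for all $y\in K$. Similarly, if $j$ maximizes $\tau_j^+$, then $Q(\tau)\geq\tau_j^+v_j$ by the choice of $\mu$.

It now follows from \eqref{eq:nondom} that, for each $y\in K$, the point $\bar x:=(\theta(y),0)$ is a global weak Pareto solution with value $y$. For an unconstrained DC problem, taking support functions in \eqref{eq:strong} gives $\langle\lambda,F'(\bar x;\nu)\rangle\geq0$ for all $\nu$, whichever decomposition is used. But each $v_j$ is a directional derivative of $F$ at $\bar x$, and $\sum_jv_j<0$. So $\bar x$ is not strongly stationary.

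Finally, choose configurations $A_k$ of order $N_k$ with $\log|A_k|/\log(4N_k)\to\alpha_d$. Let $F^k\colon\R^{n_0+m}\to\R^m$ and $K_k$ be the corresponding maps and sets. Take a smooth function $\zeta$ that equals $1$ near $0$ and has support in $(-1/2,1/2)$. By Lemma~\ref{l:tools}\ref{l:hartman}, the map $(x,r)\mapsto\sum_{k\geq1}\zeta(r-k)F^k(x)$ has DC components. It coincides with $F^k(x)$ for $r$ near $k$, so its exceptional values include every $K_k$. Their dimension is thus at least $\alpha_d$, and Theorem~\ref{t:main}\ref{t:dim} gives equality.
\end{proof}

\begin{remark}
\begin{enumerate}
\item The exponents in Theorems~\ref{t:intermediate} and~\ref{t:common} are also best possible, since smaller ones would carry over to Theorem~\ref{t:main}\ref{t:dim}.
\item Fix all entries of $\omega$ after the first $k$. The construction then gives a piecewise quadratic problem with $|A|^k$ exceptional values at mutual distances at least $(4N)^{-k}$. These values lie in a fixed bounded set, and the vectors $v_j$ do not depend on $k$. Hence, for $m\geq3$, the semialgebraic bound $m-2$ of Remark~\ref{r:main}\ref{r:semialg} has no counterpart for covering numbers that is uniform in the number of pieces.
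\end{enumerate}
\end{remark}

For arbitrary closed constraint sets and $m\geq3$, the dimension gap disappears. The reason is that the curve of Lemma~\ref{l:curve} may turn at every scale.

\begin{theorem}[Sharpness for general constraints]
For every $m\geq3$, there is a problem \eqref{eq:MP} with $n=m+1$, $f_i\equiv0$, linear $g_i$, and polyhedral convex $h_i$, whose set of exceptional values has Hausdorff dimension $m-1$.
\end{theorem}
\begin{proof}
Fix an integer $N\geq4$. Let $(i_k,j_k)$ be $(1,2)$ for even $k$ and $(2,1)$ for odd $k$. On $\R^d$, define $\psi:=\sup_{k\geq0}\psi_k$, where
\begin{align*}
\psi_k(\xi):=2N^{-k}-N^{-1}\dist(\xi_{i_k},N^{1-k}\Z)-2N\dist(\xi_{j_k},N^{-k}\Z).
\end{align*}
Then $\psi$ is $3N$-Lipschitz. Since $\psi_k\to0$ uniformly, $\psi\geq0$, and the supremum is attained wherever $\psi>0$. Let $K$ be the set of points $\sum_{k\geq1}N^{-k}a_k$ with $a_k\in\{1,\dots,N-2\}^d$. Each coordinate of such a point has distance at least $N^{-k-1}$ from $N^{-k}\Z$. Hence $\psi=0$ on $K$. We claim that
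\begin{align}\label{eq:slope}
\limsup_{\xi'\to\xi}\frac{\psi(\xi')-\psi(\xi)}{\|\xi'-\xi\|}\geq\frac1N\quad\text{whenever }\psi(\xi)<2.
\end{align}
If $\psi(\xi)=0$, this holds because each $\psi_k$ takes the value $2N^{-k}$ within distance $N^{1-k}$ of $\xi$. Let $\psi(\xi)=\psi_k(\xi)>0$. If one of the two distances in $\psi_k(\xi)$ is positive, then reducing it proves \eqref{eq:slope}. If both vanish, then $\psi(\xi)=2N^{-k}$, and so $k\geq1$. As $j_{k-1}=i_k$, we get $\psi_{k-1}(\xi)\geq\frac32N^{1-k}>\psi(\xi)$, which is impossible.

Now consider
\begin{align*}
S_N:=\Big\{(\xi,t)\in\R^d\times\R\ \Big|\ t\leq\frac{\psi(\xi)}{3Nm}\Big\},\qquad F(\xi,t):=J\xi-t^+\one,
\end{align*}
with $g_i:=(J\xi)_i$ and $h_i:=t^+$. Let $\bar\xi\in K$. On $S_N$, we have $t^+\leq\|\xi-\bar\xi\|/m$. By \eqref{eq:J}, $(\bar\xi,0)$ is a weak Pareto solution.

Let $(a,b)$ be a regular normal to $S_N$ at a boundary point near $(\bar\xi,0)$. The directions $(0,-1)$ and $(a,-\|a\|/m)$ are feasible, so $b\geq0$ and $\|a\|\leq b/m$. Moving along the boundary as in \eqref{eq:slope} gives $\|a\|\geq b/(3N^2m)$. Regular normals at interior points vanish. Passing to limits, we obtain
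\begin{align*}
\forall(a,b)\in N_{S_N}(\bar\xi,0),\quad \frac{b}{3N^2m}\leq\|a\|\leq\frac bm.
\end{align*}
Condition \eqref{eq:strong} requires $(-J^\top\lambda,u)\in N_{S_N}(\bar\xi,0)$ for all $u\in[0,1]$. The choice $u=0$ forces $J^\top\lambda=0$, whereas $u=1$ forces $J^\top\lambda\neq0$. Thus $JK$ consists of exceptional values. Its dimension is $d\log(N-2)/\log N$ by Lemma~\ref{l:tools}\ref{l:digits}.

To finish, take the closed set $S:=\bigcup_{N\geq4}S_N\times\{N\}$, and let $F$ be independent of the last variable. The exceptional values then have dimension at least $d$, and equality follows from Theorem~\ref{t:main}\ref{t:null}.
\end{proof}

\section{Conclusion}\label{s:conclusion}

We have shown that strong stationarity is necessary for local weak Pareto optimality in every constrained DC-type problem, apart from a small set of objective values. This set is countable for two objectives. For more objectives, it has zero $(m-1)$-dimensional measure but may have full dimension. For DC problems, its largest dimension is the exponent $\alpha_{m-1}$, which lies strictly between $m-2$ and $m-1$ when $m\geq3$. The same exponent is the optimal dimension bound for the points at which a Lipschitz function has no intermediate derivative.

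Two questions remain open. The first is whether $\alpha_d=d-1/d$. The second concerns computation. Our results apply to local solutions, whereas the algorithm of \cite{TDN} is only guaranteed to produce stationary points. It would be useful to know when its limits avoid the exceptional set.

\begin{thebibliography}{99}\small

\bibitem{Anitescu} M. Anitescu, Degenerate nonlinear programming with a quadratic growth condition, \emph{SIAM J. Optim.} 10 (2000), 1116--1135.

\bibitem{Assouad} P. Assouad, Plongements lipschitziens dans $\R^n$, \emph{Bull. Soc. Math. France} 111 (1983), 429--448.

\bibitem{BenTal} A. Ben-Tal, Second-order and related extremality conditions in nonlinear programming, \emph{J. Optim. Theory Appl.} 31 (1980), 143--165.

\bibitem{Carlen} E. A. Carlen and D. Cordero-Erausquin, Subadditivity of the entropy and its relation to Brascamp--Lieb type inequalities, \emph{Geom. Funct. Anal.} 19 (2009), 373--405.

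\bibitem{Clarke} F. H. Clarke, A new approach to Lagrange multipliers, \emph{Math. Oper. Res.} 1 (1976), 165--174.

\bibitem{Cover} T. M. Cover and J. A. Thomas, \emph{Elements of Information Theory}, 2nd ed., Wiley, 2006.

\bibitem{DIL} D. Drusvyatskiy, A. D. Ioffe, and A. S. Lewis, Generic minimizing behavior in semialgebraic optimization, \emph{SIAM J. Optim.} 26 (2016), 513--534.

\bibitem{FabianPreiss} M. Fabian and D. Preiss, On intermediate differentiability of Lipschitz functions on certain Banach spaces, \emph{Proc. Amer. Math. Soc.} 113 (1991), 733--740.

\bibitem{Falconer} K. Falconer, \emph{Fractal Geometry: Mathematical Foundations and Applications}, 2nd ed., Wiley, 2003.

\bibitem{FengYuan} Z. Feng and Y. Yuan, A perturbed DCA for computing d-stationary points of nonsmooth DC programs, arXiv:2601.02084.

\bibitem{GowersLong} W. T. Gowers and J. Long, The length of an $s$-increasing sequence of $r$-tuples, \emph{Combin. Probab. Comput.} 30 (2021), 686--721.

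\bibitem{Hartman} P. Hartman, On functions representable as a difference of convex functions, \emph{Pacific J. Math.} 9 (1959), 707--713.

\bibitem{Ji} Y. Ji, M. Goh, and R. de Souza, Proximal point algorithms for multi-criteria optimization with the difference of convex objective functions, \emph{J. Optim. Theory Appl.} 169 (2016), 280--289.

\bibitem{LeThi} H. A. Le Thi, V. N. Huynh, and T. Pham Dinh, Finding directional stationary points of DC programs, arXiv:2605.15838.

\bibitem{Mordukhovich} B. S. Mordukhovich, \emph{Variational Analysis and Generalized Differentiation I}, Springer, 2006.

\bibitem{Pang} J.-S. Pang, M. Razaviyayn, and A. Alvarado, Computing B-stationary points of nonsmooth DC programs, \emph{Math. Oper. Res.} 42 (2017), 95--118.

\bibitem{RW} R. T. Rockafellar and R. J.-B. Wets, \emph{Variational Analysis}, Springer, 1998.

\bibitem{Spingarn} J. E. Spingarn and R. T. Rockafellar, The generic nature of optimality conditions in nonlinear programming, \emph{Math. Oper. Res.} 4 (1979), 425--430.

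\bibitem{TDN} N. V. Tuyen, M. N. Dao, and T. V. Nghi, A proximal subgradient algorithm for constrained multiobjective DC-type optimization, arXiv:2512.24717.

\bibitem{Young} G. C. Young, A note on derivates and differential coefficients, \emph{Acta Math.} 37 (1914), 141--154.

\bibitem{Zajicek} L. Zaj\'{\i}\v{c}ek, A note on intermediate differentiability of Lipschitz functions, \emph{Comment. Math. Univ. Carolin.} 40 (1999), 795--799.

\end{thebibliography}

\end{document}
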